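# $\mathbb L_p$-Minimax Rates in Nearly Saturated Partially Linear Models With Infinite-Variance Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the partially linear model with $n$ observations, uniform design and $d_1$ linear covariates whose coefficients, like the intercept, are unrestricted. The noise is i.i.d., independent of the design and symmetric, with a bounded moment of order $s\in(0,2)$. Put $m=n-d_1-1\ge1$. We prove that the minimax $\mathbb L_p$-risk ($1\le p<\infty$) for the centered nonparametric component over an anisotropic Hölder class is of the same order as in Gaussian regression with
$$N=m\Big(\frac{m}{n\log(en/m)}\Big)^{2/s-1}$$
observations. Uniformly consistent estimation is therefore possible if and only if $m\gg(n\log n)^{1-s/2}$. The same holds for a fixed, known symmetric $s$-stable law, so the threshold for Cauchy noise is $\sqrt{n\log n}$. The lower bound applies to all estimators. It is attained by a Huber-type estimator that uses the smoothness and tail parameters.

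**Keywords:** entropy, heavy-tailed noise, lower bound, many covariates, minimax rate, partially linear model

## 1. Introduction

Let the data $(U_i,T_i,Y_i)$ be generated by
$$Y_i=\beta'U_i+f(T_i)+\zeta_i,\qquad i=1,\dots,n. \tag{1}$$
The points $(U_i,T_i)$ are i.i.d. and uniform on $[0,1]^{d_1}\times[0,1]^{d_2}$. The $\zeta_i$ are i.i.d. with law $\mu$ and independent of the design. The vector $\beta\in\mathbb R^{d_1}$ is arbitrary. The dimension $d_2$ is fixed, while $d_1\ge0$ is only required to satisfy $m:=n-d_1-1\ge1$.

The function $f$ lies in the anisotropic Hölder class $H_{d_2}(\alpha,L)$, $\alpha\in(0,\infty)^{d_2}$. That is, if $l_j$ is the largest integer strictly below $\alpha_j$, the derivatives of orders $1,\dots,l_j$ in the $j$th variable are bounded by $L$, and the derivative of order $l_j$ is $(\alpha_j-l_j)$-Hölder in that variable with constant $L$. We write $1/\bar\alpha=\sum_j1/\alpha_j$.

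This class is invariant under the addition of constants, so (1) contains an unrestricted intercept. Our target is $f^\circ=f-\int_{[0,1]^{d_2}}f$. Centering is necessary when $d_1\asymp n$. Indeed, the choice $f\equiv1$, $\beta_j=-2/d_1$ gives a regression function of mean square $1/(3d_1)$, which cannot be consistently distinguished from zero under Gaussian noise.

Model (1) was studied by (Kouakou & Yodé, 2020) for fixed $d_1$ and symmetric noise with more than $\max\{2p,2q\}$ moments, where $q\le2$ is the power of the loss. They eliminate $\beta$ with a kernel orthogonal to linear functions and obtain the rate $n^{-\bar\alpha/(2\bar\alpha+1)}$ adaptively. We ask how far the restrictions on the dimension and on the moments can be relaxed. If $d_1/n$ stays away from one, any positive moment gives this rate. If $d_1/n\to1$, the two restrictions interact, and we determine the resulting rate, including its logarithmic factor.

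Robust methods are known to tolerate heavy tails when there are few covariates; see (Chichignoud & Loustau, 2015) and (d'Orsi, Novikov & Steurer, 2021). (Tajdini, Lee, Scarlett & Jamieson, 2026) give minimax rates for linear regression without a variance. Their lower bound uses noise that depends on the covariates, and it stays bounded as $d_1/n\to1$. Robust linear regression with a fixed ratio $d_1/n$ is analyzed in (Bean, Bickel, El Karoui & Yu, 2013), (Donoho & Montanari, 2015) and (Adomaityte, Defilippis, Loureiro & Sicuro, 2023).

The closest results come from compressed sensing. As in (Candès & Tao, 2005), projecting out the covariates leaves $m$ linear measurements of the noise. These can locate about $m/\log(en/m)$ of its largest entries. The variance of the remaining entries, called $\sigma^2$ below, is familiar from the Gelfand widths of $\ell_s$-balls (Foucart, Pajor, Rauhut & Ullrich, 2010) and from the worst-case error of the Lasso (Donoho, Johnstone, Maleki & Montanari, 2011). Those results concern recovery of the whole noise vector. We have to show that the unrecovered noise hides a small low-dimensional signal as well as Gaussian noise of variance $\sigma^2$ would, although most of its coordinates may vanish. We know of no earlier lower bound of this kind.

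Fix $1\le p,q<\infty$ and $0\le\delta<1/2$, and let $\|\cdot\|_p$ be the norm of $\mathbb L_p([\delta,1-\delta]^{d_2})$. For a set $\mathcal M$ of noise laws, the minimax risk is
$$\mathcal R(\mathcal M)=\inf_{\tilde f}\ \sup_{\beta\in\mathbb R^{d_1},\ f\in H_{d_2}(\alpha,L),\ \mu\in\mathcal M}\big\{\mathbb E\|\tilde f-f^\circ\|_p^q\big\}^{1/q}.$$
We work under either of the following conditions.

**Assumption 1** *For given $0<s\le2$ and $P>0$, the law $\mu$ is symmetric and $\mathbb E|\zeta_1|^s\le P$. The set of these laws is denoted by $\mathcal M_s(P)$.*

**Assumption 2** *The law $\mu$ is fixed. It has an absolutely continuous density $p_\zeta$ with finite Fisher information, and $p_\zeta(x)\asymp|x|^{-1-s}$ as $|x|\to\infty$ for some $0<s<2$.*

Assumption 2 covers the symmetric $s$-stable laws and the Student laws with $s$ degrees of freedom. Both assumptions imply, for a suitable $P$ and all $x>0$,
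$$\mathbb P(|\zeta_1|\ge x)\le Px^{-s},\qquad \mathbb E\,\zeta_1^21_{\{|\zeta_1|\le x\}}\le Cx^{2-s}. \tag{2}$$

Put
$$\varepsilon=\frac mn,\quad \ell=\log\frac e\varepsilon,\quad \sigma^2=\Big(\frac\ell\varepsilon\Big)^{2/s-1},\quad N=\frac m{\sigma^2},\quad \psi=\min\big\{1,N^{-\bar\alpha/(2\bar\alpha+1)}\big\}.$$
We prove that the minimax risk is of order $\psi$, both over $\mathcal M_s(P)$ and for each law satisfying Assumption 2. When $s=2$, the upper bound requires $m\ge\log^2n$. Throughout, the constants $c,C>0$ may depend on $d_2,\alpha,L,p,q,\delta,s,P$, and on $\mu$ under Assumption 2, but never on $n$ or $d_1$.

Section 2 defines the estimator and the prior and collects the auxiliary results. Section 3 proves the lower bound and shows that it is attained.

## 2. Preliminaries

For vectors, $\|\cdot\|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell_1$ and maximum norms. For $z\in\mathbb R^n$, $z^\circ$ is the projection of $z$ orthogonal to $\mathbf 1=(1,\dots,1)'$, and $z_S$ is $z$ with the coordinates outside $S$ set to zero. We write $g(T)=(g(T_i))_{i\le n}$, and $\|g\|_\infty$ is the supremum over the whole cube.

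Let $u_1,\dots,u_{d_1}\in\mathbb R^n$ be the columns of the linear design. For $m\le r\le n-1$, let $\Pi_r$ be the projection onto the orthogonal complement of $\mathbf 1,u_1,\dots,u_{n-1-r}$. It has rank $r$ almost surely. We put $\Pi=\Pi_m$.

Let $D_j$ be the power of two with $D_j\le\psi^{-1/\alpha_j}<2D_j$, and let $D=\prod_jD_j$. Then $N\psi^2\le CD$, and $D\asymp N\psi^2$ if $N\ge1$.

### 2.1 Estimation Procedure

Let $B$ and $N_0$ be large constants, chosen in this order. If $N<N_0$, put $\widehat f=0$. Otherwise let
$$\lambda^2=B\sigma^2\varepsilon\ell,\qquad \mathcal K=\{y:\ y=\Pi y,\ |y|_\infty\le\lambda\},$$
and define
$$G(v)=\min_{z\in\mathbb R^n}\Big\{\tfrac12\|\Pi(v-z)\|^2+\lambda|z|_1\Big\}=\max_{y\in\mathcal K}\Big\{\langle y,v\rangle-\tfrac12\|y\|^2\Big\}. \tag{3}$$
This is Huber's criterion, minimized over the intercept and the linear coefficients. The second equality is the usual Lasso duality. The maximizer $\mathbf r(v)$ is the projection of $\Pi v$ onto $\mathcal K$. If $\widehat z$ is a minimizer, then
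$$\mathbf r(v)=\Pi(v-\widehat z),\qquad\langle\mathbf r(v),\widehat z\rangle=\lambda|\widehat z|_1,\qquad\|\mathbf r(v)-\mathbf r(w)\|\le\|\Pi(v-w)\|. \tag{4}$$

Divide $[0,1]^{d_2}$ into $D$ boxes with sides $1/D_j$. For boxes $Q,\widetilde Q$, possibly equal, put $W=Q\cup\widetilde Q$. Let $\mathcal P_W$ be the space of functions that vanish outside $W$, have integral zero, and are on each box polynomials of degree at most $l_j$ in the $j$th variable. Choose measurably
$$\widehat g_W\in\arg\min\big\{G(Y-g(T)):\ g\in\mathcal P_W,\ \|g\|_\infty\le d_2L+1\big\}.$$
The estimator averages the resulting comparisons between boxes:
$$\widehat f(x)=\frac1D\sum_{\widetilde Q}\Big[\widehat g_{Q\cup\widetilde Q}(x)-D\int_{\widetilde Q}\widehat g_{Q\cup\widetilde Q}\Big],\qquad x\in Q. \tag{5}$$

### 2.2 Prior Distribution

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^{d_2}$, such that $\int\varphi=0$ and $|\varphi|\le1/2$. Divide $[\delta,1-\delta]^{d_2}$ into $D$ boxes with sides $(1-2\delta)/D_j$, and let $\varphi_1,\dots,\varphi_D$ be the copies of $\varphi$ on these boxes. If $a=c\psi$ with $c$ small, then
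$$f_\omega=a\sum_{j=1}^D\omega_j\varphi_j\in H_{d_2}(\alpha,L)\qquad\text{for all }\omega\in[-1,1]^D.$$

Suppose that $2m\le n-1$, that is, $d_1\ge m$. Take $f=\beta_0+f_\omega$ and draw the following independently:

- $\omega$, uniformly on $[-1,1]^D$;
- the last $m$ coordinates of $\beta$, from $\mathcal N(0,1/N)$;
- $\beta_0$ and the other coordinates of $\beta$, from $\mathcal N(0,\rho^2)$.

For any random vector $\xi$ independent of the design and of the parameters, let $\mathcal B(\xi)$ be the lower limit, as $\rho\to\infty$, of the Bayes risk for the loss $\|\tilde f-f^\circ\|_1$ when $\xi$ is the noise vector in (1). Clearly $\mathcal R(\{\mu\})\ge\mathcal B(\zeta)$.

### 2.3 Auxiliary Lemmas

Besides the inequalities of Hoeffding and Bernstein, we use four known facts. Here $h$ denotes differential entropy.

**(F1)** (Rudelson & Vershynin, 2013). If $Z$ has independent centered coordinates bounded by a constant, then for every matrix $\mathsf A$,
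$$\mathbb P(|Z'\mathsf AZ-\mathbb EZ'\mathsf AZ|>x)\le2\exp\big(-c\min\{x^2/\|\mathsf A\|_{HS}^2,\ x/\|\mathsf A\|_{op}\}\big).$$

**(F2)** (Rudelson & Vershynin, 2015). If $Z$ has independent coordinates with densities at most $M$ and $\mathsf P$ is an orthogonal projection of rank $r$, then $\mathsf PZ$ has density at most $(CM)^r$. Hence $\mathbb P(\|\mathsf PZ-y\|\le\eta\sqrt r)\le(CM\eta)^r$ for all $y$.

**(F3)** (Kaimanovich & Vershik, 1983; Madiman, 2008). For independent square-integrable vectors with $h(X)$ finite,
$$h(X+V_1+V_2)-h(X+V_1)\le h(X+V_2)-h(X).$$

**(F4)** Let $X,X^*$ be bounded and i.i.d. in $\mathbb R^r$, and suppose that
$$M=\liminf_{\eta\to0}\ \mathbb P(\|X-X^*\|\le\eta)\big/\mathrm{vol}\{x:\|x\|\le\eta\}<\infty.$$
Then $X$ has a density whose square has integral at most $M$, so $h(X)\ge-\log M$. This follows from Fatou's lemma, Theorem 2.12 in (Mattila, 1995) and Jensen's inequality.

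The first lemma compares $\Pi_r$ with a uniformly random projection. The exact exponent $r$ in its small-ball bound is what allows us to apply (F4).

**Lemma 2.1** *There is an event $\Omega_r$, determined by $u_1,\dots,u_{n-1-r}$, with $\mathbb P(\Omega_r)\ge1-e^{-r}$ and the following property. For every fixed $z$ with $z^\circ\ne0$, the ratio $\Theta=\|\Pi_rz\|/(\sqrt{r/n}\,\|z^\circ\|)$ satisfies*
$$\mathbb E\Theta^r\le C^r,\qquad\mathbb P(\Omega_r,\ \Theta\le\eta)\le(C\eta)^r\quad\text{for all }\eta>0.$$

*Proof.* We may replace $u_j$ by $Z_j=\sqrt{12}(u_j-\mathbf 1/2)$, whose coordinates are centered with variance one.

*Step 1: one column.* Let $Z$ be such a column, $v$ a unit vector and $\mathsf P$ a projection of rank $j\ge1$. Put
$$X=\langle v,Z\rangle,\qquad S=\|\mathsf PZ\|^2/j,\qquad\Lambda=\log\big(1+X^2/(jS)\big).$$
The variable $X$ is sub-Gaussian and $\mathbb EX^2=1$. By (F1), $\mathbb E(S-1)^2\le C/j$ and $\mathbb P(S<1/2)\le2e^{-cj}$. By (F2), $\mathbb ES^{-j/4}\le C^j$.

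On $\{S\ge1/2\}$ we have
$$j\Lambda\le2X^2,\qquad|j\Lambda-X^2|\le2X^2|S-1|+2X^4/j.$$
On $\{S<1/2\}$ we have $e^{bj\Lambda}\le e^{bX^2}S^{-bj}$. For small $b>0$, the inequalities of Hölder and Jensen bound the contribution of this event to $\mathbb Ee^{bj\Lambda}$ by $C\cdot C^{4bj}e^{-cj/3}$. Thus $\mathbb Ee^{bj\Lambda}\le C$ for some constant $b>0$. The Cauchy–Schwarz inequality then gives $|\mathbb E\Lambda-1/j|\le Cj^{-3/2}$. By Taylor's formula,
$$\mathbb Ee^{\theta\Lambda}\le\exp\big(\theta/j+C|\theta|j^{-3/2}+C\theta^2j^{-2}\big),\qquad|\theta|\le bj/2. \tag{6}$$

*Step 2: the first columns.* Let $R=\min\{Kr,n-1\}$, where $K\ge1/b$ is a fixed integer. Put $\Theta_0=\|\Pi_Rz\|/(\sqrt{r/n}\,\|z^\circ\|)$ and $\Lambda_j=\log(\|\Pi_{j+1}z\|^2/\|\Pi_jz\|^2)$.

Given the columns defining $\Pi_{j+1}$, the variable $\Lambda_j$ has the form considered in Step 1, with $v=\Pi_{j+1}z/\|\Pi_{j+1}z\|$ and $\mathsf P=\Pi_{j+1}-vv'$. Moreover,
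$$\Theta_0^{-2}=\frac rn\exp\Big(\sum_{j=R}^{n-2}\Lambda_j\Big),\qquad\sum_{j=R}^{n-2}\frac1j=\log\frac nr+O(1).$$
Successive applications of (6) with $\theta=\pm r/2$ give $\mathbb E\Theta_0^{\pm r}\le C^r$. Since $\Theta\le\Theta_0$, the first assertion follows. If $R=r$, so does the second.

*Step 3: the remaining columns.* Let $R>r$ and condition on the columns defining $\Pi_R$. Let $\mathsf W$ be the matrix formed by the images under $\Pi_R$ of the next $R-r$ columns. By Hoeffding's inequality on nets of two spheres of dimension at most $R$, the event $\Omega_r=\{\|\mathsf W\|_{op}\le C_0\sqrt R\}$ has probability at least $1-e^{-R}$ for a suitable $C_0$. We claim that, for each unit vector $y$ in the range of $\Pi_R$,
$$\mathbb P\big(\Omega_r,\ \mathrm{dist}(y,\mathrm{range}\,\mathsf W)\le\eta\big)\le C^R\eta^r. \tag{7}$$

We may assume $\eta\le1/4$. Put $x_0=1/(2C_0\sqrt R)$ and $E=\{x\in\mathbb R^{R-r}:\|y-\mathsf Wx\|\le2\eta\}$. On the event in (7), the set $E$ contains a ball of radius $2\eta x_0$ and lies in $\{\|x\|\ge x_0\}$.

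For fixed $x$, $\mathsf Wx$ is the image under $\Pi_R$ of a vector with independent coordinates. By (F2) in rank one, their densities are at most $C/\|x\|$. A second use of (F2) gives $\mathbb P(x\in E)\le(C\eta x_0/\|x\|)^R$. Integrate this over $\|x\|\ge x_0$ and divide by the volume of the ball. The probability in (7) is then at most
$$(C\eta)^R\,\frac{R-r}r\,(2\eta)^{-(R-r)},$$
which proves the claim.

Taking $y=\Pi_Rz/\|\Pi_Rz\|$ and using $R\le Kr$, we obtain $\mathbb P(\Omega_r,\Theta\le\eta)\le C^R\eta^r\,\mathbb E\Theta_0^{-r}\le(C\eta)^r$. ∎

**Proposition 2.2** *Let $2m\le n-1$. Suppose that a noise vector $\xi$ and an independent copy $\xi^*$ satisfy*
$$\|\xi\|\le A\sigma\sqrt n,\qquad\mathbb P\big(\|(\xi-\xi^*)^\circ\|\le\eta\sigma\sqrt n\big)\le(A\eta)^{4m}\quad\text{for all }\eta>0. \tag{8}$$
*Then $\mathcal B(\xi)\ge c\psi$, where $c$ also depends on $A$.*

To prove this proposition, we compare a perturbation of $f$ with an additional column of the design. The comparison rests on the next lemma. A full description of sums of dependent uniform variables is given in (Mao, Wang & Wang, 2019).

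**Lemma 2.3** *With auxiliary randomization, every centered random variable $\phi$ with $|\phi|\le1/2$ can be written as $v_1-v_2+v_3-v_4$, where each $v_j$ is uniform on $[0,1]$.*

*Proof.* Let $v_2$ and $w$ be uniform, with $\phi,v_2,w$ independent. Let $v_1$ and $b$ be the fractional and integer parts of $v_2+\phi+1/2$. Then $v_1$ is uniform, and $b$ is Bernoulli with mean $\mathbb E\phi+1/2=1/2$. Take $v_3=(b+w)/2$ and $v_4=(1-b+w)/2$. ∎

*Proof of Proposition 2.2.* Put $r=2m$ and $X_0=\Pi_r\xi$. Entropies of projected vectors are computed in the range of $\Pi_r$, conditionally on all design and auxiliary variables.

*Step 1: entropy of the projected noise.* We follow the energy method of (Kaufman, 1968) for projections of measures. By Lemma 2.1 and (8),
$$\mathbb P\big(\Omega_r,\ \|\Pi_r(\xi-\xi^*)\|\le\eta\sigma\sqrt r\big)\le(C\eta)^r\,\mathbb E\Big(\frac{\sigma\sqrt n}{\|(\xi-\xi^*)^\circ\|}\Big)^r\le(C\eta)^r.$$
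A ball of radius $\eta\sigma\sqrt r$ has volume at least $(c\eta\sigma)^r$. By Fatou's lemma, the quantity $M$ of (F4), computed for $X_0$ given the design, satisfies $\mathbb E(M1_{\Omega_r})\le(C/\sigma)^r$. Lemma 2.1 also gives $\mathbb E\|X_0\|^2\le Cr\sigma^2$.

By Markov's inequality, with probability at least $1/2$ the first $d_1-m$ columns are such that
$$h(X_0)\ge r\log(c\sigma),\qquad\mathbb E_\xi\|X_0\|^2\le Cr\sigma^2. \tag{9}$$
We fix such columns from now on.

*Step 2: one more column.* Let $w_1,\dots,w_m$ be the remaining columns, and let $w_{m+1}$ be an independent uniform vector in $[0,1]^n$. With independent standard normal variables $g_i$, define
$$X_j=X_0+N^{-1/2}\sum_{i\le j}g_i\Pi_rw_i,\qquad H_j=\mathbb E\,h(X_j).$$
The $w_i$ are i.i.d., so (F3) shows that the increments $H_{j+1}-H_j$ are nonincreasing. Since $\mathbb E\|\Pi_rw_i\|^2=r/12$ and $(m+1)/N\le2\sigma^2$, the Gaussian maximum entropy bound gives $H_{m+1}\le r\log(C\sigma)$. Together with (9), this yields
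$$H_{m+1}-H_m\le\frac{H_{m+1}-H_0}{m+1}\le C.$$
Put $\Phi(v)=h(X_m+N^{-1/2}g_{m+1}\Pi_rv)-h(X_m)$. We have shown that
$$\mathbb E\Phi(v)\le C\quad\text{if $v$ is uniform on $[0,1]^n$ and independent of the columns.} \tag{10}$$

*Step 3: information about $f$.* Let $\mathsf H$ be a Hadamard matrix of order $D$, and put $\phi_i=\sum_j\mathsf H_{ij}\varphi_j$. Then $\int\phi_i=0$, $|\phi_i|\le1/2$ and $f_\omega=(a/D)\sum_i(\mathsf H\omega)_i\phi_i$.

Apply Lemma 2.3 to each coordinate of each $\phi_i(T)$, with independent randomizations. This gives
$$f_\omega(T)=N^{-1/2}\sum_{j=1}^{4D}\theta_jv_j,$$
where each $v_j$ is as in (10), and $\theta$ consists of four signed copies of $a\sqrt N\,\mathsf H\omega/D$. In particular $\|\theta\|^2\le4a^2N\le CD$. The $v_j$ are mutually dependent, but only their marginal laws will be used.

Write $\Gamma x=N^{-1/2}\Pi_r\sum_jx_jv_j$. Under the prior we may write $\Pi_rY=X_m+\Gamma\theta$. Let $\mathbf g$ be an independent standard normal vector in $\mathbb R^{4D}$, and let $\mathcal I$ denote mutual information. Given the design and the $v_j$,
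$$\begin{aligned}h(X_m+\Gamma\theta)&\le h(X_m+\Gamma(\theta+\mathbf g))\\&=h(X_m+\Gamma\mathbf g)+\mathcal I\big(\theta;X_m+\Gamma(\theta+\mathbf g)\big)\\&\le h(X_m)+\sum_{j=1}^{4D}\Phi(v_j)+\tfrac12\mathbb E\|\theta\|^2.\end{aligned}$$
The last line uses (F3), data processing and $\mathcal I(\theta;\theta+\mathbf g)\le\frac12\mathbb E\|\theta\|^2$. Averaging and using (10), we obtain
$$\mathcal I(\omega;\Pi_rY\mid\text{design})\le CD.$$

*Step 4: conclusion.* Let $\tilde\omega$ be a possibly randomized function of the design and $\Pi_rY$. By the maximum entropy property of the Laplace law,
$$D\log2-CD\le h(\omega\mid\Pi_rY,\text{design})\le D\log\big(2e\,\mathbb E|\tilde\omega-\omega|_1/D\big).$$
Hence $\mathbb E|\tilde\omega-\omega|_1\ge cD$.

Given the design, $Y-\Pi_rY$ is the sum of two independent vectors in the kernel of $\Pi_r$. The first is $\rho$ times a nondegenerate Gaussian vector, independent of all other variables. The second does not depend on $\rho$. As $\rho\to\infty$, deleting the second changes the joint law of $\omega$ and the data by $o(1)$ in total variation. Therefore $\mathbb E|\tilde\omega-\omega|_1\ge cD-o(1)$, uniformly over estimators $\tilde\omega\in[-1,1]^D$ based on all the data.

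Finally, given $\tilde f$, let $\tilde\omega$ minimize $\|\tilde f-f_{\tilde\omega}\|_1$. Then
$$2\|\tilde f-f_\omega\|_1\ge\|f_{\tilde\omega}-f_\omega\|_1\ge ca|\tilde\omega-\omega|_1/D.$$
Since (9) holds with probability at least $1/2$, Fatou's lemma completes the proof. ∎

We next show that heavy-tailed noise satisfies (8) after a suitable conditioning. At coarse scales the small-ball bound comes from the unknown positions of the large entries. At fine scales it comes from their continuous values.

Let $s<2$, let $K=K(s)$ be a large constant and let $0<\kappa\le1$. Put
$$t=(\ell/\varepsilon)^{1/s},\qquad J=\lceil\log_2\ell\rceil,\qquad t_j=\kappa4^{-j/s}t,\qquad\pi_j=K2^jt^{-s},\qquad0\le j\le J.$$
Note that $\sigma^2=t^{2-s}$ and $\sum_j\pi_j\le4K\varepsilon$, and that the intervals $[t_j,2t_j]$ are disjoint. Define the measure
$$\nu=\sum_{j=0}^J\pi_j\,\mathrm{Unif}[t_j,2t_j].$$

**Proposition 2.4** *There is $c_0=c_0(s,P,\kappa)>0$ with the following property. If $\ell\le m\le c_0n$, if $\mu$ satisfies (2) and if $\mu\ge\nu$ as measures, then $\mathcal B(\zeta)\ge c\psi$, where $c$ also depends on $\kappa$.*

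*Proof.* Generate each $\zeta_i$ together with a label. With probability $\pi_j$ it has label $j$ and is uniform on $[t_j,2t_j]$. Otherwise it is unlabelled and is drawn from the normalized measure $\mu-\nu$. Put
$$\chi_i=\zeta_i1_{\{|\zeta_i|>2t\}},\qquad k_j=n\pi_j/2=K2^jm/(2\ell).$$
Let $\mathcal G$ be the event that $\|\zeta-\chi\|\le A_0\sigma\sqrt n$ and that each label $j$ occurs at least $k_j$ times.

By Chebyshev's inequality and $m\ge\ell$, the condition on the labels fails with probability at most $\sum_j4/(n\pi_j)\le8/K$. By (2) and Markov's inequality, we may therefore choose $A_0$ so that $\mathbb P(\mathcal G)\ge3/4$. Thus $\mathbb P(\mathcal G\mid\chi)\ge1/2$ with probability at least $1/2$.

Reveal $\chi$ and $1_{\mathcal G}$ to the statistician. By Fatou's lemma and Proposition 2.2, it suffices to verify (8), uniformly over these values of $\chi$, when $\xi$ has the law of $\zeta-\chi$ given $\chi$ and $\mathcal G$. Given $\chi$ alone, the labelled coordinates are independent. Further conditioning on $\mathcal G$ multiplies probabilities by at most two.

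Fix $\xi$ and its labels, and define
$$\Delta_0=t_0\sqrt{k_0}/8\asymp\sigma\sqrt n,\qquad\eta_j=2^{-(2/s-1/2)j},\qquad F(\eta)=\mathbb P\big(\|(\xi-\xi^*)^\circ\|\le\eta\Delta_0\big).$$
Then $\eta_j\Delta_0=t_j\sqrt{k_j}/8$ for $j\le J$.

*Coarse scales.* The average of the coordinates of $\xi-\xi^*$ is at most $2A_0\sigma=2A_0t\sqrt{\varepsilon/\ell}$ in absolute value. This is at most $t_J/4$ for small $c_0$, since $t_J\ge\kappa(2\ell)^{-2/s}t$.

Suppose that $\|(\xi-\xi^*)^\circ\|\le\eta_j\Delta_0$. Then at most $k_j/4$ coordinates of this vector exceed $t_j/4$ in absolute value. Hence $\xi_i^*\ge t_j/2$ for at least three quarters of the $k\ge k_j$ indices at which $\xi$ has label $j$. By (2), each of these inequalities has probability at most $C\varepsilon\ell\le e^{-\ell/2}$ given $\chi$. For $c_0$ small and $K$ large, it follows that
$$F(\eta_j)\le2\cdot2^ke^{-3k\ell/8}\le2e^{-K2^jm/8}\le\eta_{j+1}^{8m},\qquad0\le j\le J.$$
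By monotonicity, $F(\eta)\le\eta^{8m}$ for $\eta_J\le\eta\le1$.

*Fine scales.* We have $8m+1\le k_J\le Km$. Given $\chi$ and the labels of the second copy, select $8m+1$ coordinates with label $J$. Before conditioning on the norm bound in $\mathcal G$, they are independent with density $1/t_J$. Apply (F2) to their projection orthogonal to the constants, which has rank $8m$. This gives
$$F(\eta)\le2\Big(\frac{C\eta\Delta_0}{t_J\sqrt m}\Big)^{8m}\le(C\eta/\eta_J)^{8m}.$$
For $\eta\le\eta_J$ we also have $F(\eta)\le\eta_J^{8m}$. The geometric mean of the two bounds is $(C\eta)^{4m}$. This proves (8). ∎

The last two lemmas serve the upper bound. From now on $k=\lfloor m/(2\ell)\rfloor$. The first follows the net argument of (Baraniuk, Davenport, DeVore & Wakin, 2008).

**Lemma 2.5** *If $k\ge1$, then with probability at least $1-3e^{-m}$, every $z$ with at most $k$ nonzero coordinates satisfies*
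$$c\varepsilon\|z\|^2\le\|\Pi z\|^2\le C\varepsilon\|z\|^2. \tag{11}$$
*On this event, for every $y=\Pi y$, the set $S(y)=\{i:|y_i|>\lambda/4\}$ satisfies*
$$\min\{|S(y)|,k\}\le C\varepsilon\|y\|^2/\lambda^2. \tag{12}$$

*Proof.* There are $\binom nk\le e^m$ supports, and $\|z^\circ\|^2\ge\|z\|^2/2$ for the vectors considered. The moment bound of Lemma 2.1, applied on $1/2$-nets of the corresponding unit spheres, gives the upper bound with probability at least $1-e^{-m}$.

Next take nets of mesh $c\eta$. They have at most $e^m(C/\eta)^{m/2}$ points in total. For a small constant $\eta$, the small-ball bound shows that $\Theta>\eta$ at all these points with probability at least $1-2e^{-m}$. Using the upper bound, we extend this lower bound from the nets to the spheres.

If $|S|\le k$, then $\|y_S\|^2=\langle y,\Pi y_S\rangle\le C\sqrt\varepsilon\,\|y\|\,\|y_S\|$. This gives (12). ∎

For the upper bound we assume $N\ge N_0$, and also $m\ge\log^2n$ if $s=2$. If $s<2$, then $N\ge1$ implies $m\ge n^{1-s/2}$. In both cases $k\ge c\sqrt m\ge c\sqrt N$. We call an event *likely* if it fails with probability at most $C\exp(-cN^c)$.

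**Lemma 2.6** *Assume (2). Let $w$ be a random vector such that $|w-\zeta|_\infty\le d_2L$ and $(w,\zeta)$ is independent of the columns $u_j$. If $B$ is a sufficiently large constant, it is likely that $\|\mathbf r(w)\|^2\le Cm\sigma^2$ and $|S(\mathbf r(w))|<k$.*

*Proof.* Let $\gamma\in(0,1/2)$ be a small constant. Let $S$ be the set of indices with $|\zeta_i|>x$, where $x^s=2Pn/(\gamma k)$. Write $w=z+y$ with $z=\zeta_S$. By (2) and Bernstein's inequality, it is likely that $|S|\le\gamma k$ and $\|y\|^2\le C(n+\gamma kx^2)\le C_\gamma n\sigma^2$. By Lemma 2.1, it is then likely that $\|\Pi y\|^2\le C_\gamma m\sigma^2$. We also assume (11).

Put $\mathbf r=\mathbf r(w)$ and $\Delta=\widehat z-z$. By (4), $\Pi\Delta=\Pi y-\mathbf r$ and $\langle\mathbf r,\Delta\rangle\ge\lambda(|\widehat z|_1-|z|_1)$. Therefore
$$\|\mathbf r\|^2\le\|\mathbf r\|\,\|\Pi y\|+\lambda\big(|\Delta_S|_1-|\Delta_{S^c}|_1\big). \tag{13}$$

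As in (Candès, Romberg & Tao, 2006), divide $S^c$ into blocks $S_1,S_2,\dots$ of size $\lfloor k/2\rfloor$, in decreasing order of $|\Delta_i|$. Then $\sum_{j\ge2}\|\Delta_{S_j}\|\le C|\Delta_{S^c}|_1/\sqrt k$. Applying (11) to $\Delta_{S\cup S_1}$ and to the other blocks gives
$$|\Delta_S|_1\le\sqrt{\gamma k}\,\|\Delta_{S\cup S_1}\|\le C\sqrt{\gamma k/\varepsilon}\,\|\Pi\Delta\|+C\sqrt\gamma\,|\Delta_{S^c}|_1.$$
For small $\gamma$, (13) now yields $\|\mathbf r\|\le C\|\Pi y\|+C\lambda\sqrt{\gamma k/\varepsilon}$. Since $k\lambda^2\asymp B\varepsilon m\sigma^2$, we obtain
$$\varepsilon\|\mathbf r\|^2\le(C_\gamma/B+C\gamma)\,k\lambda^2.$$
Choose $\gamma$ small and then $B$ large. The first assertion follows directly, and the second follows from (12). ∎

## 3. Main Results

### 3.1 Lower Bound

**Theorem 3.1** *Let $m=n-d_1-1\ge1$.*

*(i) For $0<s\le2$ and $P>0$, there is a law $\mu\in\mathcal M_s(P)$, which may depend on $n$ and $d_1$, such that $\mathcal R(\{\mu\})\ge c\psi$.*

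*(ii) If $\mu$ satisfies Assumption 2, then $\mathcal R(\{\mu\})\ge c\psi$.*

**Remark 3.2** *The infimum includes estimators that know $\alpha$, $L$ and $\mu$. No adaptive procedure, whatever its computational cost, can therefore improve on $\psi$. The prior uses the fact that $\beta$ and the intercept are unrestricted. We make no claim for bounded or sparse $\beta$.*

*Proof.* Let $c_0$ be a small constant. We distinguish four cases.

*Case 1: $s<2$ and $\ell\le m\le c_0n$.* For (i), let $\mu$ be the sum of $\nu$, its reflection and an atom at zero carrying the remaining mass. This is possible because $2\sum_j\pi_j\le8K\varepsilon\le1$. For small $\kappa$,
$$\mathbb E|\zeta_1|^s\le2\sum_j\pi_j(2t_j)^s\le16K\kappa^s\le P.$$

For (ii), the density of $\nu$ on $[t_j,2t_j]$ is $\pi_j/t_j\le K\kappa^st_j^{-1-s}$. Also, $t_J\ge\kappa(4\varepsilon\ell)^{-1/s}$ tends to infinity as $\varepsilon\to0$. Choosing first $\kappa$ and then $c_0$ small, we get $\mu\ge\nu$.

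In both cases Proposition 2.4 applies.

*Case 2: $s=2$ and $m\le c_0n$.* Take Gaussian noise of variance at most $P$. Reveal whether $\|\zeta\|^2\le2Pn$, an event of probability at least $1/2$. On this event, (F2) bounds the probability in (8) by $\min\{1,(C\eta)^{n-1}\}\le(C\eta)^{4m}$. Proposition 2.2 applies.

*Case 3: $m>c_0n$.* Here $N\asymp n$ and the bound is classical. Take $\beta=0$ and $f=f_\omega$ with $\omega\in\{-1,1\}^D$. For (i), use Gaussian noise of small constant variance. Since the Fisher information is finite, the squared Hellinger distance between the laws of the data at neighbouring $\omega$ is at most $Cna^2/D$. This is at most one when $a/\psi$ is a small constant. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the result.

*Case 4: $s<2$ and $m<\ell$.* Put $\tilde m=\min\{\lceil\log(en)\rceil,n-1\}\ge m$. Set $\tilde m-m$ coefficients of $\beta$ to zero, so that their columns carry no information. This leaves the model with $\tilde m$ in place of $m$, which falls under Case 1 or Case 3. Its value of $N$ is at most $\tilde m^{2/s}n^{1-2/s}\le C$. The risk is therefore bounded below by a positive constant. ∎

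### 3.2 Minimax Estimation

**Theorem 3.3** *Suppose that Assumption 1 or Assumption 2 holds, and that $m\ge\log^2n$ if $s=2$. Then the estimator of Section 2.1 satisfies*
$$\sup_{\beta\in\mathbb R^{d_1}}\ \sup_{f\in H_{d_2}(\alpha,L)}\big\{\mathbb E\|\widehat f-f^\circ\|_p^q\big\}^{1/q}\le C\psi.$$
*Under Assumption 1, the bound is uniform over $\mathcal M_s(P)$.*

*Proof.* The oscillation of $f$ on the cube is at most $d_2L$, so we may assume $N\ge N_0$. Fix $W=Q\cup\widetilde Q$, and let $V\in\{1/D,2/D\}$ be its volume. Then
$$mV\ge NV\asymp\psi^{-2},\qquad\sigma\sqrt{mV}\le CmV\psi. \tag{14}$$
Polynomial interpolation in each variable gives $f^\circ=c_W+g_W+b_W$ on $W$. Here $c_W$ is the average of $f^\circ$ on $W$, $g_W\in\mathcal P_W$, $\int_Wb_W=0$ and $\|b_W\|_\infty\le C\psi$. We extend $b_W$ by zero. For large $N_0$ we have $\|g_W\|_\infty\le d_2L+1$.

*Step 1: the indices in $W$.* Let $I=\{i:T_i\in W\}$. Put $T_i^*=T_i$ for $i\notin I$. For $i\in I$, draw $T_i^*$ independently and uniformly outside $W$. Define
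$$w^*=\zeta+f^\circ(T^*),\qquad w_i=\begin{cases}w_i^*,&i\notin I,\\ \zeta_i+c_W,&i\in I.\end{cases}$$
Then $\Pi Y=\Pi\big(w+(g_W+b_W)(T)\big)$. The set $I$ contains each index independently with probability $V$, and it is independent of $w^*$ and the columns.

For a set $S$, let $\Pi^S$ be the projection onto $\{y:y=\Pi y,\ y_S=0\}$. Write $\mathrm{tr}_I$ for the sum of the diagonal entries indexed by $I$.

Put $S_1=S(\mathbf r(w^*))$. By Lemma 2.6, it is likely that $\|\mathbf r(w^*)\|^2\le Cm\sigma^2$ and $\mathrm{tr}\,\Pi^{S_1}\ge m-k\ge m/2$. Also $|\mathbf r(w^*)|_\infty^2\le\lambda^2\le B\sigma^2$. By Bernstein's inequality and (14), it is therefore likely that
$$|I|\le2nV,\qquad\mathrm{tr}_I\Pi\le2mV,\qquad\mathrm{tr}_I\Pi^{S_1}\ge mV/4,\qquad\|\mathbf r(w^*)_I\|^2\le CmV\sigma^2.$$

Put $\mathbf r=\mathbf r(w)$. The vector $w-w^*$ has bounded coordinates, is supported on $I$ and is independent of the columns. By (4) and Lemma 2.1, it is likely that $\|\mathbf r-\mathbf r(w^*)\|^2\le CmV$, with $C$ independent of $B$. For large $B$, (12) then shows that $S_2=S(\mathbf r-\mathbf r(w^*))$ has at most $kV/4\le mV/8$ elements.

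Let $S=S_1\cup S_2$. The projection $\Pi^{S_1}-\Pi^S$ has rank at most $|S_2|$. Thus it is likely that (11) holds and that
$$\max_{i\notin S}|\mathbf r_i|\le\frac\lambda2,\qquad\frac{mV}8\le\mathrm{tr}_I\Pi^S\le\mathrm{tr}_I\Pi\le2mV,\qquad\|\mathbf r_I\|\le CmV\psi. \tag{15}$$

*Step 2: the positions in $W$.* Condition on the columns, $\zeta$, $I$ and $T^*$, and assume (11) and (15). The points $T_i$, $i\in I$, remain independent and uniform on $W$.

The space $\mathcal P_W$ has bounded dimension, and on it the sup-norm is equivalent to the normalized $\mathbb L_2(W)$-norm. Apply Hoeffding's inequality and (F1) to the elements of an orthonormal basis, to their pairwise sums and to $b_W/\psi$. In (F1), the $I\times I$ blocks of $\Pi$ and $\Pi^S$ have operator norm at most one and squared Hilbert–Schmidt norm at most $2mV$. We find that, for $x\ge1$, outside an event of probability $Ce^{-x^2}+Ce^{-cmV}$, all $g\in\mathcal P_W$ satisfy
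$$|\langle\mathbf r,g(T)\rangle|\le CxmV\psi\|g\|_\infty,\qquad\|\Pi^Sg(T)\|^2\ge cmV\|g\|_\infty^2,\qquad\|\Pi b_W(T)\|^2\le CmV\psi^2. \tag{16}$$

By (11), the $i$th row of $\Pi^S$ has squared norm at most $\Pi_{ii}\le C\varepsilon$. Moreover, $\log n\le C(\ell+\log N)$ and $\lambda^2\ge\varepsilon\ell$. Hoeffding's inequality and a union bound over the rows show that it is likely that
$$|\Pi^S(g+b_W)(T)|_\infty\le C\lambda\psi^{-1/3}(\|g\|_\infty+\psi)\qquad\text{for all }g\in\mathcal P_W. \tag{17}$$

*Step 3: convexity.* Let $M$ be a large constant and let $1\le x\le\psi^{-1/3}$. Take $g\in\mathcal P_W$ with $\|g\|_\infty=Mx\psi$, and put $v=(g+b_W)(T)$.

For large $N_0$, (17) gives $|\Pi^Sv|_\infty\le\lambda/2$. By (15), both vectors $\mathbf r\pm\Pi^Sv$ lie in $\mathcal K$. The optimality of $\mathbf r$ then implies $\langle w-\mathbf r,\Pi^Sv\rangle=0$. Using $\mathbf r+\Pi^Sv$ in the maximum in (3), and the minimizer for $w$ in the minimum, we get
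$$G(w+v)\ge G(w)+\langle\mathbf r,v\rangle+\tfrac12\|\Pi^Sv\|^2,$$
$$G(w+b_W(T))\le G(w)+\langle\mathbf r,b_W(T)\rangle+\tfrac12\|\Pi b_W(T)\|^2.$$
Subtracting and using (16), we obtain
$$G\big(Y-(g_W-g)(T)\big)-G\big(Y-g_W(T)\big)\ge mV\psi^2\big(cM^2x^2-CMx^2-C\big)>0.$$
By convexity, the difference remains positive when $\|g\|_\infty>Mx\psi$. Hence
$$\mathbb P\big(\|\widehat g_W-g_W\|_\infty>Mx\psi\big)\le Ce^{-x^2}+Ce^{-cN^c},\qquad1\le x\le\psi^{-1/3}.$$
Since $\|\widehat g_W-g_W\|_\infty$ is bounded, integration gives $\mathbb E\|\widehat g_W-g_W\|_\infty^{p\vee q}\le C\psi^{p\vee q}$.

For $y\in Q$ we have $f^\circ(y)=D^{-1}\sum_{\widetilde Q}\big[f(y)-D\int_{\widetilde Q}f\big]$. Comparison with (5) gives
$$|\widehat f(y)-f^\circ(y)|\le C\psi+\frac2D\sum_{\widetilde Q}\|\widehat g_{Q\cup\widetilde Q}-g_{Q\cup\widetilde Q}\|_\infty.$$
The inequalities of Minkowski and Jensen complete the proof. ∎

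**Corollary 3.4** *Let $0<s<2$. Let $\mathcal M$ be $\mathcal M_s(P)$ or a single law satisfying Assumption 2. Then $\mathcal R(\mathcal M)\asymp\psi$, uniformly in $n$ and $0\le d_1\le n-2$. Consequently, as $n\to\infty$:*

*(i) $\mathcal R(\mathcal M)=O(n^{-\bar\alpha/(2\bar\alpha+1)})$ if and only if $\limsup d_1/n<1$;*

*(ii) $\mathcal R(\mathcal M)\to0$ if and only if $m/(n\log n)^{1-s/2}\to\infty$.*

*Proof.* The first statement combines Theorems 3.1 and 3.3. Assertion (i) follows from $N/n=\varepsilon(\varepsilon/\ell)^{2/s-1}$. For (ii), note that $N^{s/2}=m/(n\ell)^{1-s/2}$. We always have $\ell\le\log(en)$, and $\ell\asymp\log n$ along any subsequence on which $m=O((n\log n)^{1-s/2})$. ∎

**Remark 3.5**

*(i) The lower bound for $s=2$ uses Gaussian noise. Hence, for $m\ge\log^2n$, a moment bound of any order $s\ge2$ gives the rate $m^{-\bar\alpha/(2\bar\alpha+1)}$. In this range the critical number of moments is two for all $p$ and $q$, and it matters only when $d_1/n$ approaches one.*

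*(ii) The estimator (5) depends on $\alpha$, $L$, $s$ and $P$. Whether the rate $\psi$ can be attained adaptively is not addressed here.*
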